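# On the Discount Factors at Which Trajectory Orderings Determine Markovian Rewards in Communicating Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Skalse and Abate (2023) showed that two Markovian rewards which order all state-action sequences in the same way must have affinely related returns, provided that $\gamma\ge 1/2$. They left open whether this bound is needed, and what happens if we only compare the trajectories that are possible in a given environment. In this paper, we answer the first question, and answer the second in the worst case over finite communicating environments with a fixed initial state. The conclusion holds for every reward in every such environment with $n$ states if and only if $\gamma^n\ge 1/3$. In particular, the correct constant in the original theorem is $1/3$. More generally, the largest number of independent returns (modulo constants) that can induce one ordering is exactly $\max\{1,\lceil\gamma^{-n}\rceil-2\}$. We also consider communicating environments of arbitrary size in which every transition lies on a cycle of length at most $L$, where $L\ge2$. Here the same number is $1$ if $\gamma^L\ge 1/2$, and is unbounded otherwise. Finally, we show that in a finite communicating environment, no strictly concave function of a non-constant return is itself a Markovian return, for any $\gamma\in(0,1)$.

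## 1 Introduction

A reward function in reinforcement learning (RL) says which trajectories are better than others, and it also says by how much. In classical decision theory these are separate matters, since an increasing transformation of a utility function preserves the ranking of outcomes while changing the attitude to risk. Markovian rewards are less flexible. Skalse and Abate (2023, Theorem 2) prove that if $\gamma\ge1/2$, and two rewards order all of $(\mathcal S\times\mathcal A)^\omega$ in the same way, then their returns differ by a positive affine transformation. They use this to rule out the standard risk-averse utility functions.

They also raise two questions about this result. The first is whether the assumption on $\gamma$ can be removed. The second is what remains true for restricted sets of trajectories, given that most state-action sequences cannot occur in a typical environment. We determine how far the result extends in both directions for finite communicating environments. Our upper bounds hold for *every* reward function, including sparse rewards and rewards with many ties, and each is matched by a deterministic example.

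In Section 3, we fix the number of states $n$. We show that $k\ge2$ independent returns can induce the same ordering in some communicating environment if and only if $\gamma^n<1/(k+1)$. It follows that the assumption $\gamma\ge1/2$ can be weakened to $\gamma\ge1/3$, and no further.

In Section 4, we allow any number of states, but require each transition to lie on a cycle of length at most $L$, where $L\ge2$. The threshold is then $\gamma^L=1/2$, and immediately below it the ambiguity is unbounded. For example, if every move can be undone in one step, then the threshold is $\gamma=1/\sqrt2$.

In Section 5, we return to risk aversion, and show that the impossibility results for the standard utility functions hold in every finite communicating environment, at every discount factor. Section 6 discusses our results and related work. The proofs are in Appendix A.

## 2 Preliminaries

An *environment* is a tuple $\langle\mathcal S,\mathcal A,\tau,s_0\rangle$, where $\mathcal S$ and $\mathcal A$ are finite sets of states and actions, $\tau:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ is a transition function, and $s_0$ is the initial state. Its *transition graph* $\Gamma$ has vertex set $\mathcal S$, and one edge from $s$ to $s'$ for each triple $(s,a,s')$ with $\tau(s,a)(s')>0$. This graph may have loops and parallel edges. The environment is *communicating* if $\Gamma$ is strongly connected. A *cycle* is a non-empty closed walk that repeats no vertex other than its endpoint, and $|p|$ is the number of edges in a walk $p$.

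A *trajectory* is an infinite walk $\xi=e_0e_1\dots$ that starts in $s_0$. A *reward function* $R$ assigns a real number to each edge, and its *return* is $G(\xi)=\sum_{t\ge0}\gamma^tR(e_t)$. All rewards being compared use the same discount factor $\gamma\in(0,1)$. We write $G_i$ for the return of $R_i$, and so on. Our upper bounds allow the reward to depend on $(s,a,s')$, while our examples only use rewards that depend on $(s,a)$.

**Definition 1.** Two rewards $R_1,R_2$ are **ordinally equivalent** if $G_1(\xi)\le G_1(\xi')\iff G_2(\xi)\le G_2(\xi')$ for all trajectories $\xi,\xi'$. A reward $R$ is **rigid** if every ordinally equivalent $R'$ satisfies $G'=b\cdot G+a$ for some $b>0$ and $a\in\mathbb R$.

We will also want to measure how badly rigidity can fail. We say that $G_1\dots G_k$ are *independent* if no non-zero linear combination of them is constant on the set of trajectories.

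**Definition 2.** The **ambiguity** $d(R)$ of a reward $R$ is the largest $k$ for which there are $k$ rewards that are ordinally equivalent to $R$ and have independent returns.

Note that $d(R)=0$ if and only if $G$ is constant, and that $R$ is rigid if and only if $d(R)\le1$.

**A Remark on Environments:** The setting of Skalse and Abate is a special case of ours, since $(\mathcal S\times\mathcal A)^\omega$ is the set of trajectories of a one-state environment with action set $\mathcal S\times\mathcal A$.

Some assumption on the graph is necessary, as they point out using tree-shaped environments. For instance, suppose three actions lead from $s_0$ to an absorbing state with zero reward. Their rewards can then be changed in any order-preserving way, whatever the value of $\gamma$.

If a communicating environment has several initial states, then our results can be applied to any one of them. The conclusion $G'=b\cdot G+a$ then says that $R'$ and $b\cdot R$ differ by potential shaping (Ng et al., 1999) on all possible transitions, although $a$ may depend on the initial state.

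## 3 Environments With a Given Number of States

Our main result gives the exact worst-case ambiguity for each number of states and each discount factor.

**Theorem 1.** *Let $n\ge1$ and $\gamma\in(0,1)$. In any communicating environment with $n$ states, every reward $R$ satisfies*
$$d(R)\le\max\{1,\ \lceil\gamma^{-n}\rceil-2\}.$$
*Moreover, equality holds for some reward in some deterministic communicating environment with $n$ states.*

The upper bound does not depend on the number of actions, the transition probabilities, or the size of the rewards. By asking when it equals $1$, we obtain a necessary and sufficient condition for rigidity.

**Corollary 1.** *Every reward in every communicating environment with $n$ states is rigid if and only if $\gamma^n\ge1/3$.*

For example, if $\gamma=0.99$, then every reward is rigid in every communicating environment with at most 109 states, and there is a counterexample with 110 states. The case $n=1$ settles the question about the original theorem.

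**Corollary 2.** *Let $|\mathcal S||\mathcal A|\ge3$, and suppose that rewards $\mathcal S\times\mathcal A\to\mathbb R$ are compared on all of $(\mathcal S\times\mathcal A)^\omega$. Then the largest ambiguity of a reward is*
$$\min\big\{|\mathcal S||\mathcal A|-1,\ \max\{1,\lceil1/\gamma\rceil-2\}\big\}.$$
*In particular, every reward is rigid if and only if $\gamma\ge1/3$.*

The failure of rigidity can affect decisions. Let $\gamma=0.3$, and consider three actions with rewards $0$, $r$, and $1$. For each $r\in(3/7,4/7)$, trajectories are ordered lexicographically. However, an agent with $r=0.45$ prefers a fair coin toss between the two extreme actions to the middle action, whereas an agent with $r=0.55$ has the opposite preference. The lower bound in Theorem 1 is obtained by placing a choice of this kind on a ring of $n$ states.

The upper bound is the harder part. We first show that if $k\ge2$ independent returns induce the same ordering, then every linear combination of them has a range of measure zero. We then show that if $\gamma^n\ge1/(k+1)$, some linear combination has a range that contains an interval.

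To see where this constant comes from, note that $k$ independent returns require at least $n+k$ edges. This gives at least $k+1$ walks of length $n$ from each state, and each of these walks scales the subsequent returns by $\gamma^n$. The difficulty is that different walks may have identical returns, so that counting them is not enough. We handle this by finding a subgraph on which the $k$ rewards span all rewards (up to shaping), and using induction on the rest of the graph.

## 4 Environments With Short Cycles

Theorem 1 gives a weak guarantee in large environments. However, the ring that attains it has the unusual property that it takes $n$ steps to return to any state. We next show that short cycles restore rigidity, regardless of how many states there are or how far apart they lie.

**Definition 3.** A communicating environment is **$L$-recurrent** if every edge of its transition graph lies on a cycle of length at most $L$.

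**Theorem 2.** *Let $L\ge2$ and $\gamma\in(0,1)$.*

1. *If $\gamma^L\ge1/2$, then every reward in every $L$-recurrent environment is rigid.*
2. *If $\gamma^L<1/2$, then for every $k$ there is a deterministic $L$-recurrent environment with two actions, and a reward $R$ that depends only on the state, such that $d(R)\ge k$.*

Thus, the constant $1/2$ is sharp after all for this class of environments. Unlike in Theorem 1, there are no intermediate levels: the worst-case ambiguity goes directly from $1$ to infinity.

Let us call a communicating environment *reversible* if, whenever $s'$ can follow $s$, it is also the case that $s$ can follow $s'$. This includes connected gridworlds without one-way or terminal cells. Such environments are $2$-recurrent, and for $L=2$ our example is a corridor, which is reversible.

**Corollary 3.** *If $\gamma\ge1/\sqrt2$, then every reward in every reversible environment is rigid. If $\gamma<1/\sqrt2$, then the ambiguity of rewards in reversible environments is unbounded.*

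The reward in the corridor is a staircase with long, flat steps. The agent can only move between neighbouring steps in the near future, and so each comparison effectively involves just two reward values. A two-valued reward orders trajectories lexicographically when $\gamma^L<1/2$. The heights of all the steps can therefore be perturbed separately without changing the ordering.

## 5 Risk-Averse Utility Functions

Given these counterexamples, one might hope to express a risk-averse utility function by using a small discount factor or a large environment. Our last result shows that this cannot be done in a communicating environment.

Let $f$ be a real function on a set $K\subseteq\mathbb R$. We say that $f$ is *differentiable at* $x\in K$ if there is a $b\in\mathbb R$ such that $f(y)=f(x)+b(y-x)+o(|y-x|)$ as $y\to x$ within $K$.

**Theorem 3.** *Consider any communicating environment and any $\gamma\in(0,1)$. Let $K$ be the range of $G_1$, and suppose $G_2=f(G_1)$ for some $f:K\to\mathbb R$. If $f$ is differentiable at some point of $K$, or if $f$ extends to a concave or convex function on an interval, then $f$ is affine on $K$.*

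The non-affine transformations in Sections 3 and 4 are therefore differentiable at no attainable return.

**Corollary 4.** *Consider any communicating environment and any $\gamma\in(0,1)$. If $G_1$ is not constant, and $f$ is strictly concave or strictly convex on an interval containing its range, then no reward $R_2$ satisfies $G_2=f(G_1)$.*

This covers the exponential, isoelastic, logarithmic, and quadratic utility functions, whenever they are defined on such an interval. The four impossibility results that Skalse and Abate derive for these functions thus hold without their assumption on $\gamma$, and also when restricted to the trajectories of a communicating environment.

## 6 Discussion

We have found the exact discount factors at which an ordering of trajectories is guaranteed to determine the return, up to a positive affine transformation, in two classes of communicating environments. The thresholds are $\gamma^n=1/3$ for environments with $n$ states, and $\gamma^L=1/2$ for $L$-recurrent environments with $L\ge2$. We have also found the worst-case ambiguity below each threshold.

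These results can be read in two ways. For reward design, they say that at or above the threshold, the attitude to risk cannot be changed without also changing the ranking of some trajectories. For reward learning, they say that a complete, noiseless ranking of trajectories then determines the preferences over all lotteries, with no assumption on the true reward beyond its being Markovian with the given discount factor.

Our thresholds are worst-case statements, and a particular reward may be rigid well below them. They also concern exact comparisons of infinite trajectories, so they do not give sample complexity bounds. One open question concerns the diameter $D$ of the transition graph. Every communicating environment is $(D+1)$-recurrent, so $\gamma^{D+1}\ge1/2$ guarantees rigidity, while the ring shows that $\gamma^{D+1}<1/3$ does not. We have not determined what happens between these values.

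### 6.1 Related Work

The closest work is that of Skalse and Abate (2023), whose Theorem 2 we sharpen and extend. Their proof uses expansions in base $1/\gamma$ to fill a line segment with return vectors. Our Lemma 3 is a version of this argument for cycles of unequal length.

Skalse et al. (2023, Theorem 3.11) show that the noiseless ordering of possible trajectories is invariant to positive scaling, to potential shaping that is constant on the initial states, and to changes on unreachable transitions. Corollary 1 and Theorem 2 give sharp conditions under which there are no further invariances in communicating environments with one initial state. Bowling et al. (2023) obtain uniqueness of the reward from preferences over *distributions* of histories, whereas we only assume an ordering of individual trajectories. Subramani et al. (2024, Lemma B.20) use a small discount factor to make the return injective. Our lower bounds rely on the same familiar mechanism.

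In economics, Kettering and Kochov (2021) study infinite streams over a discrete consumption space, which corresponds to our one-state case. They show that continuous stationary utility has convex range if the agent is sufficiently patient, and derive cardinal uniqueness for a model that includes geometric discounting. Our results allow the streams to be constrained by a graph. They also cover rewards whose set of returns is not convex, such as the reward with values $0$, $0.1$, and $1$ at $\gamma=1/3$.

Finally, our proofs borrow several ideas from other fields. The sets of return vectors are graph-directed self-similar sets, in the sense of Mauldin and Williams (1988), but with overlaps allowed. Magnifying such a set at a point of differentiability, as in Lemma 1, is a standard technique; see, for example, Bandt and Kravchenko (2011). In Lemma 5, the count of walks is due to Ham and Song (2007), and the use of a Perron eigenvector to assign interval lengths follows Parry (1966). The main new ingredient is the induction in Proposition 1.

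## A Proofs

We first introduce some notation. Let $\Gamma$ be a finite, strongly connected graph with at least one edge, and let $\mathbf R=\langle R_1\dots R_k\rangle$ assign a vector in $\mathbb R^k$ to each edge. For a finite or infinite walk $p=e_0e_1\dots$, let $\mathbf G(p)=\sum_t\gamma^t\mathbf R(e_t)$. If $p$ is finite and $\xi$ starts where $p$ ends, then
$$\mathbf G(p\xi)=\mathbf G(p)+\gamma^{|p|}\mathbf G(\xi).\tag{1}$$
Let $X_s$ be the set of all $\mathbf G(\xi)$, where $\xi$ is an infinite walk from $s$. This set is compact, since it is a continuous image of a compact space of sequences.

Let $H$ be a strongly connected subgraph with at least one edge. Let $W(H)$ be the linear span of the vectors $\mathbf G(\xi)-\mathbf G(\xi')$, where $\xi,\xi'$ are infinite walks in $H$ with a common start, and let $\operatorname{rank}(H)=\dim W(H)$. By (1), we get the same space if we fix the start. In particular, $G_1\dots G_k$ are independent if and only if $\operatorname{rank}(\Gamma)=k$.

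A *potential* for a scalar reward $r$ on $H$ is a function $\Phi$ on the vertices of $H$ such that $\Phi(s)=r(e)+\gamma\Phi(s')$ for every edge $e$ of $H$ from $s$ to $s'$. By telescoping, every infinite walk in $H$ from $s$ then has return $\Phi(s)$. Conversely, if these returns depend only on $s$, then they define a potential. Therefore, potentials are unique, and
$$\theta\cdot\mathbf R\text{ has a potential on }H\iff\theta\perp W(H).\tag{2}$$

Finally, we say that $\mathbf R$ is *thin* if there are no $\theta\in\mathbb R^k$ and vertex $s$ such that $\theta\cdot X_s$ contains an interval of positive length. If $\mathbf R$ is thin, then so is its restriction to any strongly connected subgraph.

### A.1 From Ambiguity to Thinness

**Lemma 1.** *In a communicating environment, suppose $G_2=f(G_1)$, where $f$ is differentiable at some point of the range of $G_1$. Then $G_2=b\cdot G_1+a$ for some $a,b\in\mathbb R$.*

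*Proof.* Let $f$ have derivative $b$ at $x=G_1(\xi)$, and let $F=G_2-b\cdot G_1$. Let $p_t$ consist of the first $t$ edges of $\xi$, followed by a shortest walk back to $s_0$. Then $t\le|p_t|<t+n$, where $n$ is the number of states.

For any trajectory $\eta$, we have $G_1(p_t\eta)=x+O(\gamma^t)$, and hence $F(p_t\eta)=f(x)-bx+o(\gamma^t)$. For any two trajectories $\eta,\eta'$, equation (1) now gives
$$\gamma^{|p_t|}\big(F(\eta)-F(\eta')\big)=F(p_t\eta)-F(p_t\eta')=o(\gamma^t).$$
Since $\gamma^{|p_t|}\ge\gamma^{t+n}$, it follows that $F(\eta)=F(\eta')$. ∎

**Lemma 2.** *In a communicating environment, let $R_1\dots R_k$ be ordinally equivalent rewards with independent returns, where $k\ge2$. Then $\mathbf R=\langle R_1\dots R_k\rangle$ is thin.*

*Proof.* Let $R_0=\sum_iR_i$, and let $K$ be the range of $G_0$. For any trajectories $\xi,\xi'$, the differences $G_i(\xi)-G_i(\xi')$ are all positive, all negative, or all zero. Hence
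$$|G_i(\xi)-G_i(\xi')|\le|G_0(\xi)-G_0(\xi')|.$$
This means that $G_i=f_i(G_0)$ for a $1$-Lipschitz function $f_i$ on the compact set $K$. We extend each $f_i$ to a Lipschitz function on $\mathbb R$.

Lipschitz functions on $\mathbb R$ are differentiable almost everywhere. If $K$ had positive Lebesgue measure, then $f_1$ and $f_2$ would both be differentiable at some point of $K$. By Lemma 1, $G_1$ and $G_2$ would then both be affine in $G_0$, contradicting independence. Thus $K$ has measure zero.

For each $\theta$, the set $\theta\cdot X_{s_0}$ is the image of $K$ under the Lipschitz function $\sum_i\theta_if_i$, and so it also has measure zero. By (1), it contains a scaled and translated copy of $\theta\cdot X_s$ for every $s$. Hence none of these sets contains an interval. ∎

### A.2 Thin Rewards Have Small Rank

If $c$ is a cycle through $s$, let $v(c,s)$ be the value of $\mathbf G$ on the walk that starts in $s$ and follows $c$ forever. Two cycles $c,c'$ *conflict* if $v(c,s)\ne v(c',s)$ for some common vertex $s$.

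**Lemma 3.** *If $\mathbf R$ is thin, and $c,c'$ conflict, then $\gamma^{|c|}+\gamma^{|c'|}<1$.*

*Proof.* Read both cycles from a vertex $s$ at which they conflict, and let $I$ be the line segment between $v(c,s)$ and $v(c',s)$. The map $T_c(x)=\mathbf G(c)+\gamma^{|c|}x$ contracts $I$ towards $v(c,s)$ by the factor $\gamma^{|c|}$, and similarly for $T_{c'}$.

If $\gamma^{|c|}+\gamma^{|c'|}\ge1$, then $I=T_c(I)\cup T_{c'}(I)$. For each $x\in I$, we can then choose $c_1,c_2,\ldots\in\{c,c'\}$ such that $x\in T_{c_1}\cdots T_{c_t}(I)$ for all $t$. This gives $x=\mathbf G(c_1c_2\dots)$. Thus $I\subseteq X_s$, which contradicts thinness. ∎

**Lemma 4.** *Let $\mathcal C$ be a family of cycles that covers every edge of $\Gamma$. If $\operatorname{rank}(\Gamma)\ge1$, then two members of $\mathcal C$ conflict.*

*Proof.* Otherwise, we can define $\Phi(s)=v(c,s)$ using any $c\in\mathcal C$ through $s$. Each edge $e$ from $s$ to $s'$ lies on some $c\in\mathcal C$, and so $\Phi(s)=\mathbf R(e)+\gamma\Phi(s')$. Then $\theta\cdot\Phi$ is a potential for $\theta\cdot\mathbf R$ for every $\theta$, and (2) gives $W(\Gamma)=\{0\}$. ∎

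Next, let $H$ be a strongly connected subgraph with vertex set $V(H)$ and non-empty edge set $E(H)$. Let $Z\subseteq\mathbb R^{E(H)}$ be the space of scalar rewards that have a potential on $H$. Each function on $V(H)$ is the potential of exactly one reward, and potentials are unique, so $\dim Z=|V(H)|$. By (2), the linear map $\theta\mapsto\theta\cdot\mathbf R+Z$ into $\mathbb R^{E(H)}/Z$ has kernel $W(H)^\perp$. Therefore,
$$\operatorname{rank}(H)\le|E(H)|-|V(H)|.\tag{3}$$
We call $H$ *full* if equality holds. In that case the map is onto, so every scalar reward on $H$ has the form $\theta\cdot\mathbf R+z$ with $z\in Z$. Note that every cycle is full, with rank $0$.

**Lemma 5.** *If $\mathbf R$ is thin, and $H$ is a full subgraph with $m$ vertices and rank $j$, then $\gamma^{-m}>j+1$.*

*Proof.* Let $A$ be the adjacency matrix of $H$, counting parallel edges. By the Perron–Frobenius theorem, $Au=\rho u$ for some $\rho>0$ and some vector $u$ with positive entries.

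Let $s$ be a vertex that minimises $u_s$, and take a spanning tree of $H$ directed away from $s$. Since $H$ has $m+j$ edges, there are $j+1$ edges outside the tree. For each such edge $e$, follow the tree from $s$ to the start of $e$, and then take $e$. This walk has length at most $m$, and we extend it arbitrarily to length $m$. The resulting $j+1$ walks are distinct, since their first non-tree edges differ. Hence $\rho^mu_s=(A^mu)_s\ge(j+1)u_s$.

Suppose for contradiction that $\gamma^{-m}\le j+1$. Then $\gamma\rho\ge1$. For each vertex $x$, list its outgoing edges in $H$ as $e_1,e_2,\dots$, with endpoints $y_1,y_2,\dots$, and define
$$r(e_i)=\gamma\sum_{l<i}u_{y_l}.$$
The intervals $r(e_i)+\gamma[0,u_{y_i}]$ lie end to end and cover $[0,\gamma\rho u_x]$, which contains $[0,u_x]$. Thus, each point of $[0,u_x]$ equals $r(e_i)+\gamma w$ for some $i$ and some $w\in[0,u_{y_i}]$. By iterating this, we find that each point of $[0,u_x]$ is the $r$-return of an infinite walk from $x$.

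Since $H$ is full, $r=\theta\cdot\mathbf R+z$ for some $\theta$ and some $z\in Z$. The $z$-return is the same for all infinite walks in $H$ from $x$. Hence $\theta\cdot X_x$ contains a translate of $[0,u_x]$, which contradicts thinness. ∎

We now extend this bound to graphs that are not full.

**Proposition 1.** *If $\mathbf R$ is thin on a strongly connected graph $\Gamma$ with $n$ vertices, then $\gamma^{-n}>\operatorname{rank}(\Gamma)+1$.*

*Proof.* We use strong induction on $n$. The claim is clear if $\operatorname{rank}(\Gamma)=0$, so assume that $\operatorname{rank}(\Gamma)\ge1$.

**Step 1: A maximal full subgraph.** Let $c$ be a longest cycle in $\Gamma$, and let $H$ be maximal under inclusion among the full subgraphs that contain $c$. Let $H$ have $m$ vertices and rank $j$, and write $Y=\gamma^{-m}$. Every cycle $c'$ in $\Gamma$ has $|c'|\le|c|\le m$, and so $\gamma^{|c'|}\ge1/Y$. By Lemma 4, applied to the family of all cycles, some two cycles conflict. Lemmas 3 and 5 therefore give
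$$Y>2\qquad\text{and}\qquad Y>j+1.\tag{4}$$

Let $\Theta=W(H)^\perp$. For $\theta\in\Theta$, let $\Phi_\theta$ be the potential of $\theta\cdot\mathbf R$ on $H$. It depends linearly on $\theta$.

An *ear* is a non-empty walk that starts and ends in $V(H)$, uses no edge of $H$, and whose intermediate vertices are distinct and outside $V(H)$. If $P$ is an ear, then $H\cup P$ is strongly connected and has $j+1$ more edges than vertices. It is not full, by the maximality of $H$. So (3) gives $\operatorname{rank}(H\cup P)\le j$, and hence $W(H\cup P)=W(H)$. By (2) and uniqueness, $\Phi_\theta$ extends to a potential on $H\cup P$. In particular, if $P$ goes from $h$ to $h'$, then
$$\Phi_\theta(h)=\theta\cdot\mathbf G(P)+\gamma^{|P|}\Phi_\theta(h')\qquad\text{for all }\theta\in\Theta.\tag{5}$$

**Step 2: The remaining components.** Let $\Gamma'$ be the graph obtained by deleting $V(H)$, and let $C_1,C_2,\dots$ be its strongly connected components (there may be none). Let $C_i$ have $n_i<n$ vertices and rank $k_i$. If $C_i$ is a single vertex with no edges, we set $W(C_i)=\{0\}$ and $k_i=0$.

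An *exit path* from a vertex of $\Gamma'$ is a walk with distinct vertices that ends when it first meets $V(H)$. Every vertex of $\Gamma'$ has one, since $\Gamma$ is strongly connected.

For each $i$, let $p_i$ be a shortest walk from $V(H)$ to $C_i$, going from $h_i$ to $a_i$. Its intermediate vertices are distinct, lie outside $H$ and $C_i$, and can reach $C_i$ in $\Gamma'$. They therefore cannot be reached from $C_i$ in $\Gamma'$. It follows that $p_iq$ is an ear for every exit path $q$ from $a_i$.

Define a linear functional $\alpha_i$ on $\Theta$ by
$$\Phi_\theta(h_i)=\theta\cdot\mathbf G(p_i)+\gamma^{|p_i|}\alpha_i(\theta).$$
By (5), every exit path $q$ from $a_i$, ending in some $h'$, satisfies
$$\alpha_i(\theta)=\theta\cdot\mathbf G(q)+\gamma^{|q|}\Phi_\theta(h').\tag{6}$$

If $C_i$ has an edge, choose a cycle $c_i$ in $C_i$ through $a_i$, and define the linear functional
$$\varphi_i(\theta)=\theta\cdot v(c_i,a_i)-\alpha_i(\theta)$$
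on $\Theta$. Otherwise, let $\varphi_i=0$. Finally, let $w_i=k_i$ if $\varphi_i$ is identically zero, and $w_i=k_i+1$ if it is not.

**Step 3: We show that $\operatorname{rank}(\Gamma)\le j+\sum_iw_i$.** Consider the $\theta\in\Theta$ that satisfy $\theta\perp W(C_i)$ and $\varphi_i(\theta)=0$ for all $i$. These form a subspace of $\mathbb R^k$ of codimension at most $j+\sum_iw_i$. By (2), it is enough to show that $\theta\cdot\mathbf R$ has a potential on $\Gamma$ for each such $\theta$.

Define $\Psi$ to be $\Phi_\theta$ on $H$, and to be the potential of $\theta\cdot\mathbf R$ on each $C_i$ that has an edge. If $C_i$ has no edge, let $\Psi(a_i)=\alpha_i(\theta)$. Since $\varphi_i(\theta)=0$, we have $\Psi(a_i)=\alpha_i(\theta)$ in both cases. For an edge $e$ from $s$ to $s'$, let
$$\delta(e)=\theta\cdot\mathbf R(e)+\gamma\Psi(s')-\Psi(s),$$
and call $e$ *bad* if $\delta(e)\ne0$. No edge of $H$, and no edge inside a component $C_i$, is bad. By telescoping, (5) and (6) say that $\sum_t\gamma^t\delta(e_t)=0$ along every ear, and along every exit path from any $a_i$. No such walk can therefore contain exactly one bad edge.

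Suppose that some bad edge starts in $\Gamma'$. Reachability between components is acyclic. We can therefore choose a bad edge $e$ that starts in a component $C_i$, such that no bad edge starts in any other component reachable from $C_i$ in $\Gamma'$. The edge $e$ must end outside $C_i$. Take a shortest walk in $C_i$ from $a_i$ to the start of $e$, then take $e$, and then take an exit path if $e$ ends outside $H$. This last part cannot re-enter $C_i$, and contains no bad edge. We have thus found an exit path from $a_i$ with exactly one bad edge, which is a contradiction.

Any bad edge must therefore start in $V(H)$. Following it by an exit path, if it ends outside $H$, gives an ear with exactly one bad edge. This is again a contradiction. Hence there are no bad edges, and $\Psi$ is a potential on $\Gamma$.

**Step 4: We show that $\gamma^{-n_i}\ge1+w_i/Y$ for each $i$.** This is clear if $w_i=0$. If $k_i\ge1$, then the induction hypothesis and (4) give
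$$\gamma^{-n_i}>1+k_i\ge1+\frac{k_i+1}{2}\ge1+\frac{w_i}{Y}.$$

The remaining case is that $k_i=0$ and $\varphi_i\ne0$, so that $w_i=1$. Take an ear $P=p_iq$, and close it to a cycle $c'$ using a shortest walk in $H$. For each $\theta\in\Theta$, the potential of $\theta\cdot\mathbf R$ on $H\cup P$ has value $\alpha_i(\theta)$ at $a_i$. Since $c'$ lies in $H\cup P$, we have $\theta\cdot v(c',a_i)=\alpha_i(\theta)$. As $\varphi_i\ne0$, the cycles $c_i$ and $c'$ conflict. By Lemma 3,
$$\gamma^{n_i}\le\gamma^{|c_i|}<1-\gamma^{|c'|}\le1-1/Y.$$
Hence $\gamma^{-n_i}>(1-1/Y)^{-1}>1+1/Y$.

**Step 5: Conclusion.** We have $n=m+\sum_in_i$. Using Step 4, then (4), and then Step 3, we obtain
$$\gamma^{-n}=Y\prod_i\gamma^{-n_i}\ge Y\prod_i\Big(1+\frac{w_i}{Y}\Big)\ge Y+\sum_iw_i>j+1+\sum_iw_i\ge\operatorname{rank}(\Gamma)+1.\qquad∎$$

### A.3 Proofs of the Results in Section 3

*Proof of Theorem 1.* Suppose $d(R)=k\ge2$, and choose $k$ rewards that are ordinally equivalent to $R$ and have independent returns. They form a vector reward of rank $k$, which is thin by Lemma 2. Proposition 1 gives $k+1<\gamma^{-n}$. Since $k$ is an integer, this means that $k\le\lceil\gamma^{-n}\rceil-2$.

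For the lower bound, let $\lambda=\gamma^n$ and $k=\max\{1,\lceil1/\lambda\rceil-2\}$. Take states $0\dots n-1$, with initial state $0$, and actions $0\dots k$. Every action leads from $s$ to $s+1$ modulo $n$. Given $r\in\mathbb R^{k+1}$, let action $a$ have reward $r_a$ in state $0$, and reward $0$ elsewhere. The return is then $\sum_t\lambda^tr_{a_t}$, where $a_0,a_1,\dots$ are the actions taken on the successive visits to state $0$. This return is linear in $r$, and it is constant only if $r$ is a constant vector. If $k=1$, then any non-constant $r$ has ambiguity at least $1$, and we are done.

If $k\ge2$, then $(k+1)\lambda<1$. Write $g(r)=\min_a(r_{a+1}-r_a)$ and $\Delta(r)=r_k-r_0$, and let
$$U=\{r:\ g(r)>0\ \text{ and }\ (1-\lambda)\,g(r)>\lambda\,\Delta(r)\}.$$
This set is open, and it contains $(0,1,\dots,k)$. Let $r\in U$, and suppose two sequences $(a_t)$ and $(a'_t)$ first differ at $t$, with $a_t>a'_t$. The difference between their returns is then at least
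$$\lambda^t\Big(g(r)-\frac{\lambda}{1-\lambda}\Delta(r)\Big)>0.$$
Every $r\in U$ thus induces the lexicographic order on these sequences, so all of the corresponding rewards are ordinally equivalent. Since $U$ is open and non-empty, it contains $k$ vectors that are linearly independent modulo the constant vectors. Their returns are independent, so each of them has ambiguity at least $k$. ∎

Corollary 1 follows, since $\lceil\gamma^{-n}\rceil-2\le1$ if and only if $\gamma^n\ge1/3$.

*Proof of Corollary 2.* Apply Theorem 1 to the one-state environment with action set $\mathcal S\times\mathcal A$. We also have $d(R)\le|\mathcal S||\mathcal A|-1$, because the rewards form a space of dimension $|\mathcal S||\mathcal A|$ that includes the constant rewards. This gives the upper bound.

Let $k$ be the stated minimum. Partition $\mathcal S\times\mathcal A$ into $k+1$ non-empty classes, and give class $a$ the reward $r_a$. Either $k=1$ or $(k+1)\gamma<1$, so the argument for the lower bound above applies with $\lambda=\gamma$. ∎

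### A.4 Proofs of the Results in Section 4

*Proof of Theorem 2.* For the first part, suppose that some reward in an $L$-recurrent environment is not rigid. Then there are two ordinally equivalent rewards with independent returns. They form a vector reward of rank $2$, which is thin by Lemma 2. The cycles of length at most $L$ cover all edges, so Lemma 4 gives two such cycles $c,c'$ that conflict. By Lemma 3, $2\gamma^L\le\gamma^{|c|}+\gamma^{|c'|}<1$.

For the second part, let $\lambda=\gamma^L<1/2$ and $k\ge1$. Choose an integer $B\ge1$ such that $k\lambda^{B+1}<1-2\lambda$, and let $M=(k+1)B$. The environment has *junction* states $z_0\dots z_M$ and *cells* $1\dots M$, where each cell is a sequence of $L-1$ further states. The initial state is $z_0$, and the actions are *left* and *right*:

- From $z_i$, *left* leads to the first state of cell $i$, and *right* leads to the first state of cell $i+1$. At $z_0$ and $z_M$, both actions enter the one adjacent cell.
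- From the last state of cell $i$, *left* leads to $z_{i-1}$, and *right* leads to $z_i$.
- From any other state of a cell, both actions lead to the next state of that cell.

This environment is deterministic and communicating. Each edge lies on a cycle that goes from a junction, through a cell, and back to the same junction. This cycle has length $L$.

Let cell $i$ have *level* $\lfloor(i-1)/B\rfloor\in\{0\dots k\}$. Given $r\in\mathbb R^{k+1}$, assign reward $r_\ell$ to the first state of each cell of level $\ell$, and reward $0$ to all other states. A trajectory enters a cell at the times $1+tL$. If $\ell_t$ is the level of that cell, then the return is $\gamma\sum_t\lambda^tr_{\ell_t}$. The indices of consecutive cells differ by at most $1$, and so
$$|\ell_{t+i}-\ell_t|\le1\qquad\text{for }1\le i\le B.\tag{7}$$

With $g$ and $\Delta$ as before, let
$$U=\{r:\ g(r)>0\ \text{ and }\ (1-2\lambda)\,g(r)>\lambda^{B+1}\Delta(r)\}.$$
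This set is open, and it contains $(0,1,\dots,k)$ by the choice of $B$. Let $r\in U$, and suppose the level sequences of two trajectories first differ at $t$, with $\ell_t>\ell'_t$. Write $\beta=r_{\ell_t}-r_{\ell'_t}\ge g(r)$. For $1\le i\le B$, (7) gives $\ell_{t+i}\ge\ell'_t$ and $\ell'_{t+i}\le\ell_t$, and hence $r_{\ell_{t+i}}-r_{\ell'_{t+i}}\ge-\beta$. For $i>B$, this difference is at least $-\Delta(r)$. The difference between the two returns, divided by $\gamma\lambda^t$, is therefore at least
$$\beta-\frac{\lambda\beta}{1-\lambda}-\frac{\lambda^{B+1}\Delta(r)}{1-\lambda}\ \ge\ \frac{(1-2\lambda)\,g(r)-\lambda^{B+1}\Delta(r)}{1-\lambda}\ >\ 0.$$
Thus, every $r\in U$ orders trajectories lexicographically by their level sequences.

Finally, suppose $r$ is any vector with $r_\ell\ne r_{\ell+1}$ for some $\ell$. Consider two trajectories that walk together to the junction between these two levels, pass through different adjacent cells, return to that junction, and then coincide. These have different returns. The return is therefore constant only if $r$ is constant. As in the proof of Theorem 1, $U$ contains $k$ vectors with independent returns, and each of them has ambiguity at least $k$. ∎

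Corollary 3 is the case $L=2$, in which each cell is a single state and the environment above is reversible.

### A.5 Proofs of the Results in Section 5

*Proof of Theorem 3 and Corollary 4.* If $f$ is differentiable at a point of $K$, then it is affine on $K$ by Lemma 1. If $G_1$ is constant, then $K$ is a single point and there is nothing to prove.

Suppose instead that $G_1(\eta)\ne G_1(\eta')$ for some $\eta,\eta'$. Let $x=G_1(\xi)$ be any point of $K$, and define $p_t$ as in Lemma 1. The values $G_1(p_t\eta)$ and $G_1(p_t\eta')$ are distinct for each $t$, and both tend to $x$. Thus, $K$ is a non-empty compact set with no isolated points, and so it is uncountable. A concave or convex function on an interval is differentiable at all but countably many points. If $f$ extends to such a function, then it is differentiable at some point of $K$, and Lemma 1 applies. This proves Theorem 3.

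Corollary 4 follows, since $K$ has at least three points, and a strictly concave or strictly convex function cannot agree with an affine function at three points. ∎
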